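\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{\bf Identifying the distribution of bounded objects from\\ dead leaves images with continuous histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer of a cluttered world sees mostly fragments of objects, and any edge it sees may be either a boundary or a marking on a surface. Can it nevertheless learn what the objects are? Here we answer this question for the dead leaves model, in which independent, opaque, textured objects are stacked at uniformly random positions and depths. We prove that if the objects have a bounded size and the color histogram has no atoms, then the joint distributions of pixel values determine the joint distribution of complete object shapes and textures. Shapes and textures need only be measurable, and they may depend on each other. In particular, an object may be painted with a picture of other objects occluding one another. The condition on the histogram cannot be dropped: with a single atom of arbitrarily small mass, two different worlds can have identical image statistics. If the objects also lie in a known compact class, then under the same assumptions a convex program recovers their distribution from one unsegmented image, in the limit of many pixels. We discuss what these results imply for learning to see without supervision.
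\end{abstract}

\section{Introduction}

To infer objects from an image, a visual system needs prior knowledge of what objects are like. If that knowledge must itself come from images, the problem looks circular: one must segment images to learn about objects, and know about objects to segment images. Before asking how a brain or an algorithm could escape this circle, we should ask whether the information is present at all. If two different worlds produce the same image statistics, then no amount of looking will tell them apart.

When images are formed by linear superposition, this question has a classical answer. Independent sources are determined by an invertible linear mixture, up to order and scale, provided that at most one is gaussian \cite{Comon}. This theorem is the foundation of Independent Components Analysis. It fails for general nonlinear mixtures \cite{HP}. Objects combine by occlusion, which is nonlinear and also discards whatever lies behind the nearest surface, so there is little reason to expect uniqueness in advance.

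The standard probabilistic description of occlusion is the dead leaves model \cite{Matheron,Jeulin}, a random stack of flat objects that reproduces many statistics of natural scenes \cite{Ruderman,LMH}. Its forward problem has been solved. Bordenave, Gousseau and Roueff computed the probability that given sets lie in distinct visible objects, and expressed pixel distributions as mixtures \cite{GR,BGR}. Pitkow gave a recursion that turns a distribution of shapes and a texture model into the joint distribution of any finite set of pixels \cite{Pitkow}. That solution underlies a recent ideal observer for segmentation, which is told the distribution of objects \cite{Mahncke}. Pitkow recommended the model because it isolates two causes of image structure that vision must disentangle, namely occlusion and texture. This raises the inverse problem of whether image statistics actually do disentangle them.

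Earlier work on recovering occluding objects has assumed a good deal about them. Dead leaves models have been fitted using geometric measurements or parametric estimating equations \cite{JTD,Baddeley}. Layered image models can learn object templates in practice \cite{Lucke,Monnier}. A finite dictionary of occluding objects can provably be learned when their pieces are sufficiently distinctive \cite{BR}. Identifiability theorems for object-centric representations take the image to be a smooth, invertible function of the object attributes \cite{Brady,Lachapelle}, which excludes objects that are completely hidden. We know of no uniqueness theorem for the dead leaves model with unrestricted shapes and textures. The difficulty is that contours, T-junctions and holes can all be painted onto a single surface, so none of them is by itself evidence of occlusion.

Here we solve the inverse problem under two assumptions: there is some upper bound on object size, and no single color has positive probability. We prove that the image statistics then determine the entire distribution of objects. We show by example that the second assumption cannot be omitted. Finally, for objects in a known compact class, we turn the uniqueness theorem into a consistent convex method for learning from one image.

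\section{Results}

\subsection{Dead leaves with arbitrary shapes and textures}

Colors belong to a compact metric space $\C$, such as the gray levels $[0,1]$, with metric $d\le 1$. We add a symbol $*$, meaning transparent, at distance $1$ from every color. A {\em leaf} is a measurable function $\ell:\R^2\to\C\cup\{*\}$ whose {\em shape} $S_\ell=\{x:\ell(x)\ne *\}$ is bounded and has positive area. The distance between two leaves is $\int d(\ell(x),\ell'(x))\,dx$, and leaves at distance zero are identified.

An {\em ensemble} $Q$ is a Borel probability distribution on leaves whose shapes have their barycenter at the origin. It is {\em bounded} if almost all of these shapes lie in one fixed disc. Shapes may have holes or several components, and texture may depend on shape in any way.

Translating a leaf from $Q$ by a vector with Lebesgue measure gives a translation-invariant measure on leaves. We divide it by the mean leaf area and call the result $\nu$, so that $\nu(x\in S_\ell)=1$ for every point $x$. The world is a Poisson process of leaves $\ell$ and depths $t>0$ with intensity $\nu(d\ell)\,dt$. The image $I(x)$ is the color at $x$ of the frontmost leaf that covers $x$. We write $T(x)$ for the depth of that leaf, which is exponentially distributed with mean $1$. For a finite set $B$ of points, or {\em pixels}, $I_B$ and $T_B$ denote the vectors of colors and depths.

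The {\em image statistics} are the distributions of $I_B$ for all finite $B\subset\R^2$. They involve colors only, with no record of depth or of which pixels belong to the same object. The {\em histogram} $p$ is the distribution of one pixel. It is {\em continuous} if it has no atoms.

A {\em feature} $F(I)$ is a bounded measurable function of finitely many pixel values. Let $\ell\circ I$ be the image obtained by placing the leaf $\ell$ in front of $I$. Removing the frontmost leaf from a dead leaves image exposes another such image, so every feature satisfies the {\em balance equation}
\begin{equation}
\label{balance}
\E[LF(I)]=0,\qquad LF(I)=\int\big[F(\ell\circ I)-F(I)\big]\,\nu(d\ell).
\end{equation}
This stationarity underlies both perfect simulation of the model \cite{KT} and the recursions of \cite{Ruderman,Pitkow}. Given $\nu$, Equation \ref{balance} determines the image statistics. Given the image statistics, it is a linear equation for $\nu$, and we ask whether it has more than one solution.

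\subsection{Inverting the dead leaves model}

\begin{theorem}
\label{main}
Let $Q$ and $Q'$ be bounded ensembles with the same image statistics. If their histogram is continuous, then $Q=Q'$.
\end{theorem}

The size bound need not be known. Since $Q$ specifies the whole model, the image statistics then also determine the joint distribution of the image and its hidden causes, including object membership, depth order, and the occluded parts of each object.

The proof has three steps (Methods \ref{linksection}--\ref{mattesection}). The first extracts depth from color. Consider two points separated by nearly the greatest distance that any leaf can span. Edges at these points are correlated only through the rare leaves that reach both. Such a leaf makes an edge only if it lies in front of what is already there, so the correlation weights each point by its hidden depth. Chains of these correlations apply an integral operator to the weight repeatedly, and thereby generate a dense family of functions of depth. This determines the joint distribution of the colors in a half-plane and the depth at one point of its boundary. Letting that depth tend to zero shows how a frontmost leaf looks against a dead leaves background.

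This does not yet reveal the leaf, because background seen through a hole might be confused with background painted on the leaf. The second step therefore changes the background. Using rows of chains, we show that the two ensembles can still be compared after conditioning the background on its depths along an entire line. A signed combination of these conditional backgrounds is exactly a white noise, with independent colors at the pixels of interest.

The third step separates the leaf from this backdrop, much as an actor is separated from a blue screen \cite{SB}. Two very close pixels have nearly equal colors when the leaf covers them, and independent colors when it does not.

The theorem survives two common complications of image formation (Methods \ref{noisesection}).

\begin{corollary}
\label{noise}
For bounded ensembles in which $I$ has a continuous histogram, the conclusion of Theorem \ref{main} also holds if the statistics of $I$ are replaced by those of either of the following observations.
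\begin{enumerate}
\item[(a)] Colors are probability distributions on a compact metric space, and each pixel reports an independent sample from its color.
\item[(b)] Colors are gray levels in $[0,1]$, and we observe the convolution $\psi*I$ with a known integrable function $\psi$ of nonzero integral.
\end{enumerate}
\end{corollary}

Part (a) covers white noise textures whose distribution is unknown and may vary within and between objects. It includes the ensemble used for the calculations in \cite{Pitkow}: ellipses with a truncated power law of sizes, gaussian mean intensities, and gaussian white noise texture. Thus no other bounded ensemble, however it is painted, reproduces those images.

\subsection{Camouflage}

An atom in the histogram allows one object to match another exactly. One might hope that a rare color could conceal nothing, since an object of that color would usually be seen against other colors. This is false.

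\begin{theorem}
\label{camouflage}
For every $\varepsilon>0$ there are two bounded ensembles of connected gray-level leaves that have different shape distributions but the same image statistics, and whose histogram has just one atom, of mass less than $\varepsilon$.
\end{theorem}

In our example (Methods \ref{camosection}), most leaves are discs with thin black outlines. The rest are long black combs, which have an even number of teeth in one world and an odd number in the other. Any background behind a comb contains black somewhere along the row of teeth, and this is enough to hide their parity from all image statistics.

\subsection{Learning objects from one image}

Because Equation \ref{balance} is linear in the ensemble, it can be fitted without segmenting the image and without summing over partitions of the pixels. Fitting a model through a stationarity equation is Baddeley's method of time-invariance estimation \cite{Baddeley}. Theorem \ref{main} supplies the uniqueness needed to use it nonparametrically.

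Let $\mathcal L$ be a compact set of centered leaves lying in a fixed disc. One example is the set of all such gray-level leaves with a given positive lower bound on area and given upper bounds on perimeter and total variation. Choose continuous features $F_1,F_2,\dots$ with $|F_k|\le1$, where $F_k$ is defined on a nonempty set $B_k$ of rational points. We require that for each such set $B$, the features defined on $B$ are dense in the unit ball of $C(\C^B)$. Put
\begin{equation*}
A_k(\ell,I)=\int_{\R^2}\big[F_k(\ell(\cdot-c)\circ I)-F_k(I)\big]\,dc,\qquad
\hat A_{k,N}(\ell)=\frac1{N^2}\sum_{z\in\{1,\dots,N\}^2}A_k\big(\ell,I(\cdot+z)\big).
\end{equation*}
Thus $\hat A_{k,N}(\ell)$ measures how pasting $\ell$ onto the observed image changes the $k$th feature on average. For a candidate ensemble $\tilde Q$ on $\mathcal L$, define
\begin{equation}
\label{objective}
\mathcal J_N(\tilde Q)=\sum_{k=1}^N\frac{2^{-k}}{|B_k|}\left|\int\hat A_{k,N}(\ell)\,\tilde Q(d\ell)\right|.
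\end{equation}
This is a convex function of $\tilde Q$, and it depends on finitely many pixels of one image.

\begin{theorem}
\label{learning}
Suppose the true ensemble $Q$ is supported on $\mathcal L$ and has a continuous histogram. Then, almost surely, every sequence of minimizers of $\mathcal J_N$ over the ensembles on $\mathcal L$ converges weakly to $Q$ as $N\to\infty$.
\end{theorem}

\section{Discussion}

We have shown that, for bounded objects and a continuous histogram, texture cannot imitate occlusion exactly. Any one patch of an image could be a painting. The objects that carry the paintings must themselves overlap, however, and the resulting dependence extends along chains longer than any one object. This dependence suffices to recover the distribution of objects, although the segmentation of a particular image generally remains uncertain.

\subsection{Limits of the result}

Our proof uses statistics of all orders, at points that may be arbitrarily close together. It does not apply to a fixed pixel grid or to quantized colors, and it gives no rate of convergence or bound on running time in Theorem \ref{learning}. Some use of high orders is unavoidable: for every $n$ there are distinct bounded ensembles with continuous histograms that agree on all sets of $n$ pixels (Methods \ref{camosection}).

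The bound on object size is essential to our argument, and we do not know whether Theorem \ref{main} holds without it. The inverse-cube size law used to model natural scenes requires an upper cutoff in any case \cite{LMH}. We have also assumed, as the dead leaves model usually does, that objects have the same distribution at every depth.

\subsection{Toward unsupervised models of segmentation}

Ideal observers for occlusion are usually handed the true prior over objects \cite{Pitkow,Mahncke}. Under the assumptions of Theorem \ref{main}, that prior is a function of static, monocular, unlabeled experience. Motion, stereopsis and supervision may make it much easier to learn, but in this model they are not needed to determine it. Theorem \ref{learning} also suggests a simple criterion for learning: a collection of candidate objects is correct when scattering them over the scene leaves its statistics unchanged.

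\section{Methods}

\subsection{Continuity, balance and inclusion probabilities}
\label{basics}

We represent each leaf by its approximate limits, setting $\ell(x)=*$ where there is none. This version is jointly measurable in $(\ell,x)$ and commutes with translations. Continuity of translation in $L^1$ and dominated convergence give
\begin{equation}
\label{modulus}
\omega(\delta):=\sup_{|v|\le\delta}\int d\big(\ell(0),\ell(v)\big)\,\nu(d\ell)\longrightarrow0\qquad(\delta\to0).
\end{equation}
In particular, if $|x-y|\le\delta$ then the leaves that cover just one of $x$ and $y$ have measure at most $\omega(\delta)$. By considering the frontmost leaf that meets $\{x,y\}$, we obtain
\begin{equation}
\label{close}
\Prob\big(T(x)\ne T(y)\big)\le\omega(\delta),\qquad \E\,d\big(I(x),I(y)\big)\le\omega(\delta).
\end{equation}
We will use two standard facts, whose proofs we include.

\begin{lemma}
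\label{unique}
The distribution of $I_B$ is the only probability measure on $\C^B$ under which $LF$ has mean zero for every continuous $F$.
\end{lemma}

\begin{proof}
On functions of $I_B$ we have $L=\nu(S_\ell\cap B\ne\emptyset)\,(M-1)$, where $M$ averages over pasting one leaf drawn from $\nu$ conditioned to meet $B$. The leaves meeting $B$, in order of depth, are independent draws of this kind, so the distribution of $I_B$ is invariant under $M$. The operator $M$ preserves continuity, and $M^nF\to\E F(I)$ pointwise because all of $B$ is eventually covered. Every invariant measure therefore gives $F$ the mean $\E F(I)$.
\end{proof}

For nonempty finite $B$ and continuous $\varphi$ on $\C^B$, define
\begin{equation*}
\nu_B(\varphi)=\int\one\{B\subset S_\ell\}\,\varphi(\ell_B)\,\nu(d\ell),
\end{equation*}
where $\ell_B$ lists the colors of $\ell$ on $B$. These are textured analogues of the inclusion probabilities of \cite{Pitkow}.

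\begin{lemma}
\label{inclusion}
The numbers $\nu_B(\varphi)$ determine a bounded ensemble $Q$.
\end{lemma}

\begin{proof}
For continuous, compactly supported $\chi$ on $\R^2\times\C$, let $\langle\ell,\chi\rangle=\int_{S_\ell}\chi(x,\ell(x))\,dx$. By Fubini's theorem, the $\nu_B$ determine $\int\prod_{j=0}^k\langle\ell,\chi_j\rangle\,\nu(d\ell)$. For $\chi_0\ge0$ they therefore determine the joint distribution of the bounded variables $\langle\ell,\chi_j\rangle$ under the finite measure $\langle\ell,\chi_0\rangle\nu(d\ell)$. Countably many of these variables separate leaves, and hence generate the $\sigma$-field of the standard Borel space of leaves. Every leaf has positive area, so varying $\chi_0$ determines $\nu$. To recover $Q$, restrict $\nu$ to the leaves with barycenter in the unit square, recenter them, and normalize.
\end{proof}

\subsection{Correlations at the greatest distance}
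\label{linksection}

From here through Section \ref{mattesection}, $\nu$ and $\nu'$ come from two ensembles satisfying the hypotheses of Theorem \ref{main}. Any convex combination of them comes from a bounded ensemble, and by Lemma \ref{unique} it has the same image statistics. Replacing the pair by $(2\nu+\nu')/3$ and $(\nu+2\nu')/3$ merely divides their difference by three. We may therefore assume that
\begin{equation*}
\tfrac12\nu\le\nu'\le2\nu,\qquad\text{so that}\qquad \mu:=\nu-\nu'\quad\text{satisfies}\quad|\mu|\le\nu.
\end{equation*}
Our goal is to show that $\mu=0$. Unprimed quantities refer to $\nu$ and primed expectations to $\nu'$.

The covariogram $\gamma(v)=\nu(0\in S_\ell,\ v\in S_\ell)$ is continuous by Equation \ref{modulus}. The set $D=\{\gamma>0\}$ is nonempty, open, bounded and symmetric, and it is the same for both ensembles. We rotate and rescale the plane so that a farthest point of its closure from the origin is $e=(0,1)$. Then $D$ lies in the open unit disc, so two given points at distance $1$ or more are covered together only by a null set of leaves. We write $h(x)$ for the {\em height}, or second coordinate, of $x$. A {\em row} is a finite set of points of equal height.

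Since $p$ has no atoms and $\C$ is compact, $q(\eta):=\sup_a p\{b:d(a,b)\le\eta\}$ tends to zero with $\eta$. For small $\delta>0$ we set $\eta=(\omega(\delta)+\delta)^{1/2}<1$ and define an edge detector
\begin{equation*}
f(a,b)=\one\{d(a,b)>\eta\}.
\end{equation*}
Then $\omega(\delta)/\eta\to0$ and $q(\eta)\to0$ as $\delta\to0$. Hence $f$ is $0$ with high probability for two pixels at distance $\delta$, and $1$ with high probability for a pixel and any fixed color, uniformly in that color.

Let $m$ be either a finite signed measure on leaves with $|m|\le\nu$, or the unit mass on the transparent function $\ell\equiv*$. For a row $W$, a feature $F$, and a bounded measurable function $g$ on $(0,\infty)^W$, define
\begin{align}
\Lambda_W(F,g)&=\int\one\{S_\ell\cap W=\emptyset\}\;\E\big[F(\ell\circ I)\,g(T_W)\big]\,m(d\ell),\label{Lambda}\\
Kg(t)&=\E\Big[g(T_W)\prod_{w\in W}\min\big(t_w,T(w)\big)\Big].\label{K}
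\end{align}
The function $Kg$ is bounded, and the operator $K$ is unchanged by translating $W$. For $u\in D$ near $e$, we will correlate a row of edge detectors just below $W$ with a second row almost one unit farther down:
\begin{align*}
U_\delta(I)&=F(I)\prod_{w\in W}f\big(I(w-\delta e),I(w)\big),\qquad\qquad \Phi_\delta(I)=\int U_\delta(\ell\circ I)\,m(d\ell),\\
V_{\delta,u}&=g(T_{W-2\delta e-u})\prod_{w\in W}f\big(I(w-\delta e-u),I(w-2\delta e-u)\big).
\end{align*}
The next two lemmas are proved in the Supporting Information. The first transfers a function of depth from the lower row to the upper one. The second says that repeated transfers generate a dense set of functions.

\begin{lemma}
\label{link}
Let $W$ be a row of $n\ge1$ points at height $s$, and let the pixels of $F$ have heights in $[s,s']$, where $s'\ge s$. Suppose that $\Lambda_J(\tilde F,\tilde g)=0$ for every row $J$ below height $s$ with $1\le|J|<n$, every feature $\tilde F$ with pixel heights between that of $J$ and $s'$ inclusive, and every bounded $\tilde g$. Then
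\begin{equation*}
\lim_{\delta\to0}\ \limsup_{u\to e,\ u\in D}\ \left|\frac{\Cov\big(\Phi_\delta(I),V_{\delta,u}\big)}{\gamma(u)^n}-\Lambda_W(F,Kg)\right|=0.
\end{equation*}
\end{lemma}

The supposition is vacuous when $n=1$. The lemma also holds for $\nu'$ with the same detector $f$, since its modulus of continuity is at most $2\omega$.

\begin{lemma}
\label{density}
Let $W$ be a nonempty row, and let $\V$ be a linear space of bounded measurable functions on $(0,\infty)^W$. Suppose that $\V$ contains every such function that omits at least one coordinate, and that $K\V\subset\V$. Then $K\V$ is dense in $L^2$ of the distribution of $T_W$.
\end{lemma}

\subsection{The depth of one pixel}

We first show that
\begin{equation}
\label{onepixel}
\E\big[F(I)\,g(T(x))\big]=\E'\big[F(I)\,g(T(x))\big]
\end{equation}
for all bounded $g$, whenever no pixel of $F$ is lower than $x$. Let $\V$ be the space of bounded $g$ for which this holds for all such $x$ and $F$. It contains the constants, because the image statistics agree.

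Let $g\in\V$, take $W=\{x\}$, and let $m$ be the transparent unit mass. For $u$ near $e$, the depth in $V_{\delta,u}$ is evaluated at the lowest pixel involved. Hence $U_\delta$, $V_{\delta,u}$ and their product each have the same mean under both ensembles, and the two covariances are equal. The operator $K$ is also the same for both, because $T(x)$ is a unit exponential. Fix a sequence $u\to e$ in $D$ along which $\gamma'(u)/\gamma(u)$ converges to some $\kappa\in[\frac12,2]$. Applying Lemma \ref{link} to each ensemble gives
\begin{equation*}
\E\big[F(I)\,Kg(T(x))\big]=\kappa\,\E'\big[F(I)\,Kg(T(x))\big].
\end{equation*}
The choice $F=g=1$ shows that $\kappa=1$. Thus $K\V\subset\V$, and $\V$ is dense by Lemma \ref{density}. Both sides of Equation \ref{onepixel} are continuous in $g\in L^2$, so the equation follows.

Since $D=-D$, we may apply this result to both ensembles rotated by $180^\circ$. Equation \ref{onepixel} therefore also holds when no pixel of $F$ is higher than $x$. Now take $g=\one_{(0,t)}$. With probability $1-O(t^2)$, at most one leaf of depth less than $t$ meets $x$ or the pixels of $F$, and the deeper leaves form an independent copy of the image. Therefore
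\begin{equation*}
\E\big[F(I)\,\one\{T(x)<t\}\big]=t\int_{x\in S_\ell}\E F(\ell\circ I)\,\nu(d\ell)+O(t^2),
\end{equation*}
and likewise for $\nu'$. From now on we fix $x$ and set
\begin{equation*}
m(d\ell)=\one\{x\in S_\ell\}\,\mu(d\ell).
\end{equation*}
Comparing the terms of order $t$, and using $\E F(\ell\circ I)=\E'F(\ell\circ I)$, we obtain
\begin{equation}
\label{front}
\int\E F(\ell\circ I)\,m(d\ell)=0\qquad\text{whenever no pixel of $F$ is higher than $x$.}
\end{equation}

\subsection{Depths along a line}

We next strengthen Equation \ref{front} by weighting the background according to its depths.

\begin{lemma}
\label{rows}
For every row $W$ at a height $s<h(x)$, every feature $F$ with pixel heights in $[s,h(x)]$, and every bounded $g$, we have $\Lambda_W(F,g)=0$.
\end{lemma}

\begin{proof}
We use induction on $n=|W|$. The case $n=0$ is Equation \ref{front}. Call a point {\em remote} if its height is at most $h(x)-1$. Any given remote point is missed by $|m|$-almost every leaf, so the indicator in Equation \ref{Lambda} can be dropped for a remote row.

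Fix a row $W_0$ of $n\ge1$ points. Let $\V$ be the space of $g$ for which the assertion holds for all remote translates of $W_0$ and all permitted $F$. By induction, $\V$ contains the functions that omit a coordinate.

Let $g\in\V$, let $W$ be any translate of $W_0$ at a height $s<h(x)$, remote or not, and let $F$ be as in the statement. Equation \ref{front} gives $\E\Phi_\delta(I)=0$. If $h(u)>1-\delta$, then all pixels of $V_{\delta,u}$ are remote, so its edge detectors take the same values on $I$ and on $\ell\circ I$. Consequently
\begin{equation*}
\E\big[\Phi_\delta(I)V_{\delta,u}\big]=\Lambda_{W-2\delta e-u}(\tilde F,g)=0,
\end{equation*}
where $\tilde F$ is the product of $U_\delta$ and those detectors. The covariance in Lemma \ref{link} thus vanishes. The supposition of that lemma holds by induction, with $s'=h(x)$, and we conclude that $\Lambda_W(F,Kg)=0$.

Taking $W$ remote shows that $K\V\subset\V$, so $K\V$ is dense by Lemma \ref{density}. For every translate $W$ below $x$, the functional $\Lambda_W(F,\cdot)$ is continuous on $L^2$ and vanishes on $K\V$. It is therefore zero.
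\end{proof}

\subsection{Constructing a white noise backdrop}

Fix a height $s<h(x)$. We record how far to the right a leaf extends along the line at this height by
\begin{equation*}
r(\ell)=\sup\{z\text{ rational}:(z,s)\in S_\ell\},
\end{equation*}
with $r(\ell)=-\infty$ if the set is empty. Let $m_s$ be the restriction of $m$ to $\{r=-\infty\}$. For a feature $F$ with pixel heights in $[s,h(x)]$, put
\begin{equation*}
\Phi(I)=\int F(\ell\circ I)\,m_s(d\ell).
\end{equation*}
In Lemma \ref{rows}, let $g$ depend on the depths at a fixed finite set of points $(z,s)$ with $z$ rational, and let $W$ increase to the set of all such points. Dominated convergence gives $\E[\Phi(I)g]=0$. Hence
\begin{equation}
\label{conditional}
\E\big[\Phi(I)\ \big|\ T(z,s),\ z\text{ rational}\big]=0.
\end{equation}

Call a point $y$ {\em reachable} from height $s$ if $\nu(y\in S_\ell,\ r(\ell)>-\infty)>0$. By continuity of $\gamma$, this is equivalent to $\gamma(y-v)>0$ for some point $v$ of height $s$. The {\em threshold} $r_y$ of a reachable point is the essential infimum of $r(\ell)$ over this set of leaves. It is finite because the ensemble is bounded. Shifting $y$ horizontally by a rational amount preserves reachability and shifts $r_y$ by the same amount.

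\begin{lemma}
\label{backdrop}
Let $y_1,\dots,y_N$ be reachable points, other than $x$, with heights in $[s,h(x)]$, and suppose that
\begin{equation*}
c_0<r_{y_1}<c_1<r_{y_2}<\dots<r_{y_N}<c_N.
\end{equation*}
Let $\lambda_k>0$ be the $\nu$-measure of $\{\ell:y_k\in S_\ell,\ -\infty<r(\ell)\le c_k\}$, and let $\alpha_k$ be the distribution of $\ell(y_k)$ under $\nu$ conditioned on this set. Let $Z(y_1),\dots,Z(y_N)$ be independent colors with distributions $\alpha_1,\dots,\alpha_N$. Then every feature $F$ of the pixels $x,y_1,\dots,y_N$ satisfies
\begin{equation*}
\int\E F(\ell\circ Z)\,m_s(d\ell)=0.
\end{equation*}
\end{lemma}

\begin{proof}
The leaves of $m_s$ cover $x$, so $\Phi$ depends only on the colors at $y_1,\dots,y_N$. Let $G_k$ be the operator $L$ with $\nu$ restricted to $\{r\le c_k\}$. It is a bounded operator on bounded functions of these colors.

Choose a number $b$ that exceeds $c_N$ and the first coordinates of all the $y_j$ by more than $1$. For $\sigma_0,\dots,\sigma_N\ge0$, set $t_{-1}=0$ and $t_k=\sigma_0+\dots+\sigma_k$, and consider the event
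\begin{equation*}
T(z,s)>t_k\quad\text{for all $k=0,\dots,N$ and all rational }z\in(c_k,b].
\end{equation*}
It says that the Poisson process has no points in a certain set of finite measure. It thus has positive probability, and conditioning on it simply deletes that set. Among the leaves that meet $\{y_1,\dots,y_N\}$, those remaining at depths in $(t_{k-1},t_k]$ are exactly those with $r\le c_k$, up to a null set. Behind depth $t_N$ there is an ordinary dead leaves image. Equation \ref{conditional} therefore gives
\begin{equation*}
\E\big[(e^{\sigma_NG_N}\cdots e^{\sigma_0G_0}\Phi)(I)\big]=0,
\end{equation*}
where the rightmost operator represents the frontmost layer. All Taylor coefficients in $\sigma$ vanish, so
\begin{equation}
\label{words}
\E\big[(G_N^{j_N}\cdots G_0^{j_0}\Phi)(I)\big]=0\qquad\text{for all }j_0,\dots,j_N\ge0.
\end{equation}

Now put $H_k=1+(G_k-G_{k-1})/\lambda_k$. Expanding $H_N\cdots H_1$ gives only products whose indices weakly decrease from left to right. By Equation \ref{words}, $\E[(H_N\cdots H_1\Phi)(I)]=0$.

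The difference $G_k-G_{k-1}$ pastes leaves with $c_{k-1}<r\le c_k$. By the definition of the thresholds, almost none of them cover any $y_j$ with $j>k$. Those that cover $y_k$ have measure $\lambda_k$ and color distribution $\alpha_k$ there. Thus, on a function of the colors at $y_k,\dots,y_N$ alone, $H_k$ averages the color at $y_k$ over $\alpha_k$. Applying this for $k=1,\dots,N$ in turn shows that $H_N\cdots H_1\Phi$ is the constant $\E\Phi(Z)$. This constant must be zero.
\end{proof}

\subsection{Separating a leaf from the backdrop}
\label{mattesection}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{inclusion}, it suffices to prove that $\nu_B(\varphi)=\nu'_B(\varphi)$. If $B$ is a single point, both equal $\int\varphi\,dp$. If $\nu(B\subset S_\ell)=0$, both vanish. In the remaining case, let $x$ be a highest point of $B$ and write $B=\{x,y_1,\dots,y_n\}$. Let $\Sigma$ be the set of heights $s<\min_Bh$ from which every point of $B$ is reachable. We first show that for each $s\in\Sigma$,
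\begin{equation}
\label{matte}
\int\one\{B\subset S_\ell\}\,\varphi(\ell_B)\,m_s(d\ell)=0.
\end{equation}

By Equation \ref{modulus}, the left side is continuous in $y_1,\dots,y_n$. After arbitrarily small rational horizontal shifts and relabeling, we may therefore assume that there are cuts with $c_0<r_{y_1}<c_1<\dots<r_{y_n}<c_n$. For small rational $\delta>0$, give each $y_j$ a twin $y_j'=y_j-(\delta,0)$. Its threshold $r_{y_j}-\delta$ lies between $c_{j-1}$ and $r_{y_j}$. Insert an extra cut between the thresholds of each pair of twins, and apply Lemma \ref{backdrop} to these $2n$ points and the feature
\begin{equation*}
F(I)=\varphi(I_B)\prod_{j=1}^n\Big[1-f\big(I(y_j),I(y_j')\big)\Big].
\end{equation*}
The cut following $r_{y_j}$ is still $c_j$. Hence the distribution of $Z(y_j)$ is at most $p/\lambda_j$, where $\lambda_j=\nu(y_j\in S_\ell,\ -\infty<r\le c_j)$ does not depend on $\delta$.

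Outside a set of leaves of measure at most $n\omega(\delta)/\eta$, we have $d(\ell(y_j),\ell(y_j'))\le\eta<1$ for all $j$. Consider such a leaf covering $x$. If it covers $B$, then it also covers the twins, and $F(\ell\circ Z)=\varphi(\ell_B)$. Otherwise it misses both $y_j$ and $y_j'$ for some $j$. Their colors are then independent, so $|\E F(\ell\circ Z)|\le\|\varphi\|_\infty\,q(\eta)/\lambda_j$. Letting $\delta\to0$ proves Equation \ref{matte}.

It remains to remove the restriction $r=-\infty$, which we do by lowering the line as far as possible. Let $\beta(\ell)$ be the essential infimum of $h$ over $S_\ell$. Because positions have Lebesgue measure, $\nu(\beta=s)=0$ for each $s$, and $\nu(v\in S_\ell,\ h(v)\le\beta)=0$ for each point $v$.

Suppose that $s'\le\min_Bh$ and $\nu(B\subset S_\ell,\ \beta<s')>0$. Fubini's theorem then gives a point $v$ with $h(v)<s'$ and $\nu(B\cup\{v\}\subset S_\ell)>0$, and so $h(v)\in\Sigma$. Taking $s'=\min_Bh$ shows that $\Sigma$ is nonempty. Its infimum $s_*$ is finite, and taking $s'=s_*$ shows that $\beta>s_*$ for almost every leaf covering $B$. Therefore
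\begin{equation*}
\nu(B\subset S_\ell,\ r>-\infty)\le\nu(B\subset S_\ell,\ \beta<s)\longrightarrow0\qquad(s\to s_*,\ s\in\Sigma).
\end{equation*}
Since $|\mu|\le\nu$, the left side of Equation \ref{matte} tends to $\nu_B(\varphi)-\nu_B'(\varphi)$, which is thus zero.
\end{proof}

\subsection{Noise and blur}
\label{noisesection}

\begin{proof}[Proof of Corollary \ref{noise}]
In each case we show that the observed statistics determine those of $I$.

(a) The space $\C$ of distributions is compact in the weak topology. Let $Y(x)$ be the reported value. For distinct points $x_j$ and continuous functions $\varphi_j$,
\begin{equation*}
\E\prod_j\varphi_j\big(Y(x_j)\big)=\E\prod_j\int\varphi_j\,dI(x_j).
\end{equation*}
The right side is continuous in the points by Equation \ref{close}, so it is determined for repeated points too. By the Stone--Weierstrass theorem, products of this form span a dense subspace of $C(\C^B)$. Real-valued noise is included by using the compact space $[-\infty,\infty]$.

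(b) The mean of $I$ is determined because $\int\psi\ne0$. For $k\ge2$, write the joint cumulant of $I(x_1),\dots,I(x_k)$ as $C_k(x_1-x_k,\dots,x_{k-1}-x_k)$. The function $C_k$ is continuous. It has compact support, because groups of pixels farther apart than the largest leaf are independent. Its Fourier transform is therefore analytic. Blurring multiplies this transform by $\hat\psi(\xi_1)\cdots\hat\psi(\xi_{k-1})\hat\psi(-\sum_j\xi_j)$, which is nonzero near the origin. So every $C_k$ is determined, and cumulants determine the distribution of bounded variables.
\end{proof}

\subsection{Discs and combs}
\label{camosection}

\begin{proof}[Proof of Theorem \ref{camouflage}]
Call the gray level $0$ black. Fix $\theta\in(0,\frac12)$ and an integer $N>6/\theta$. A {\em disc} has diameter $1$, a black rim of width $\theta$, and an interior of one gray level drawn uniformly from $(0,1]$. A {\em comb} is entirely black. It consists of the spine $[0,2]\times[-1,0]$ and a subset of the $N$ teeth $[2(j-1)/N,2j/N]\times[0,2/N]$. Both ensembles draw a disc with probability $1-\theta$ and a comb with probability $\theta$. The subset of teeth is uniform among subsets of even size in $Q$, and among those of odd size in $Q'$. Recentering the combs has no effect on $\nu$ or $\nu'$.

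The two shape distributions differ, since the possible areas of a comb differ. The mean areas agree. Black is the only atom of the histogram, and its mass is $O(\theta)$.

Consider a feature $F(I)=\prod_{y\in B}\varphi_y(I(y))$ with continuous $\varphi_y$ and $\varphi_y(0)=0$. A comb that meets $B$ sends $F$ to zero, and any other comb leaves it unchanged. Thus $(L-L')F=(n'_B-n_B)F$, where $n_B$ and $n_B'$ are the measures of the combs that meet $B$. There are two cases.

If no translate of the full set of teeth has a point of $B$ in every tooth, then $n_B=n'_B$. This is because, in both ensembles, any $N-1$ of the teeth are present independently with probability $\frac12$.

Otherwise $B$ contains a chain of points with steps shorter than $\theta$ and with ends more than $1$ apart. The frontmost leaf that meets the chain is visible at every point of the chain that it covers. If it is a comb, such a point is black. If it is a disc, it covers some point of the chain but not an adjacent one, and that covered point lies on the black rim. Hence $F(I)=0$ almost surely.

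In both cases $\E[L'F(I)]=\E[LF(I)]=0$. These features and the constants span a dense subspace of the continuous functions on any finite set of pixels. By Lemma \ref{unique}, the two ensembles have the same image statistics.
\end{proof}

For the remark in the Discussion, use combs alone and give each one a uniformly random gray level. The histogram is now continuous. A set of fewer than $N$ pixels misses some tooth at almost every position, so $L=L'$ on its features. By Lemma \ref{unique}, the even and odd ensembles agree on all such sets.

\subsection{Consistency of the convex estimator}

\begin{proof}[Proof of Theorem \ref{learning}]
If the leaves of $\mathcal L$ lie in a disc of radius $R$, then $|A_k|\le2\pi R^2|B_k|$. For two leaves at distance $\epsilon<1$, their translates differ by at most $\sqrt\epsilon$ at every pixel of $B_k$, except for a set of translations of area at most $|B_k|\sqrt\epsilon$. Since $F_k$ is uniformly continuous, it follows that $A_k$ is continuous on the compact space $\mathcal L\times\C^{B_k}$. For each $k$, the functions $\hat A_{k,N}$ are therefore equicontinuous on $\mathcal L$.

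The image is stationary and has a finite range of dependence. The strong law of large numbers, applied on a countable dense set of leaves, shows that almost surely $\hat A_{k,N}\to\E A_k(\cdot,I)$ uniformly for every $k$. Hence $\mathcal J_N$ converges uniformly, on the weakly compact set of ensembles on $\mathcal L$, to the continuous function
\begin{equation*}
\mathcal J(\tilde Q)=\sum_{k=1}^\infty\frac{2^{-k}}{|B_k|}\left|\int\E A_k(\ell,I)\,\tilde Q(d\ell)\right|.
\end{equation*}
Equation \ref{balance} gives $\mathcal J(Q)=0$, so every limit point $\tilde Q$ of the minimizers has $\mathcal J(\tilde Q)=0$. By Lemma \ref{unique}, $\tilde Q$ and $Q$ have the same image statistics at rational points. By Equation \ref{close} they agree at all points, and Theorem \ref{main} gives $\tilde Q=Q$.
\end{proof}

\renewcommand\thesection{S\arabic{section}}
\renewcommand\theequation{S\arabic{equation}}
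\renewcommand\thetable{S\arabic{table}}
\setcounter{section}{0}
\setcounter{equation}{0}

\section*{Supporting Information}

\section{The covariance between two rows of edges}

Here we prove Lemma \ref{link}. We use the covariance identity of Last and Penrose \cite[Theorem 1.1]{LP}. Let $X$ and $Y$ be square-integrable functions of a Poisson process with $\sigma$-finite intensity $\lambda$. Let $\nabla_\xi X$ be the change in $X$ when the point $\xi$ is added, and let $\nabla^k=\nabla_{\xi_1}\cdots\nabla_{\xi_k}$. Then
\begin{equation}
\label{fock}
\Cov(X,Y)=\sum_{k=1}^\infty\frac1{k!}\int\E[\nabla^kX]\;\E[\nabla^kY]\;\lambda(d\xi_1)\cdots\lambda(d\xi_k).
\end{equation}
We apply this with $\lambda=\nu(d\ell)\,dt$, $X=\Phi_\delta(I)$ and $Y=V_{\delta,u}$. Inequalities between vectors are coordinatewise, and $C$ denotes a constant independent of $\delta$ and $u$.

\subsection{Leaves that join the rows}

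The variable $X$ depends only on the leaves meeting an upper group of pixels, consisting of $W-\delta e$, $W$, and the pixels of $F$. The variable $Y$ depends only on the leaves meeting a lower group, consisting of $W-\delta e-u$ and $W-2\delta e-u$. The integrand in Equation \ref{fock} vanishes unless every added leaf meets both groups.

Take $u\in D$ so close to $e$ that $h(u)>1-\delta$, and that $|u+w-w'|>1$ for all distinct $w,w'\in W$. The latter is possible because $w-w'$ is horizontal. The only pairs from different groups at distance less than $1$ are then
\begin{equation*}
\{w-\delta e,\ w-\delta e-u\},\qquad w\in W.
\end{equation*}
So almost every leaf that meets both groups covers one of these pairs and no other pixel of either group. We call it a {\em link of type $w$}. The links of each type have measure $\gamma(u)$. Let $\rho_u$ be the probability distribution of the upper and lower colors $(a,b)$ of a link.

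\subsection{The effect of adding links}

Add $k$ links at distinct depths, and let $J\subset W$ be the set of their types. For $w\in J$, let $t_w$ be the depth of the deepest added link of type $w$, and let $(a_w,b_w)$ be its colors.

If $t_w>T(w-\delta e)$ for some $w\in J$, that link has no effect on $X$, and $\nabla^kX=0$. Otherwise, write $\nabla^kX$ as an alternating sum over subsets of the added links. The subsets that contain a link other than the deepest of its type cancel in pairs, by adding or removing the deepest link of that type. What remains is the alternating sum over the deepest links. Let $\Delta_{J,a}$ be the product over $w\in J$ of the difference operators that replace the color at $w-\delta e$ by $a_w$ and subtract the original function. Then $\E[\nabla^kX]=(-1)^{k-|J|}\hat X_J(t,a)$, where
\begin{equation}
\label{kernel}
\hat X_J(t,a)=\E\big[\one\{T_{J-\delta e}>t\}\,\Delta_{J,a}\Phi_\delta(I)\big]=\Lambda_{J-\delta e}\big(\Delta_{J,a}U_\delta,\ \one\{\,\cdot>t\}\big).
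\end{equation}
To see the second equality, consider a leaf $\ell$ in the integral defining $\Phi_\delta$. If it meets $J-\delta e$, it hides one of the replacements and contributes zero. If it does not, then pasting it commutes with the replacements.

The same calculation gives $\E[\nabla^kY]=(-1)^{k-|J|}\hat Y_J(t,b)$, with the replacements now made on $J-\delta e-u$. The links do not change the argument of $g$, which is read on the row below. Each depth is a unit exponential, so
\begin{equation}
\label{tail}
|\hat X_J(t,a)|\le Ce^{-\max_wt_w},\qquad|\hat Y_J(t,b)|\le Ce^{-\max_wt_w}.
\end{equation}

By Equation \ref{kernel} and the supposition of the lemma, $\hat X_J=0$ unless $J=W$. Hence the terms of Equation \ref{fock} with $k<n$ vanish. The term with $k=n$ involves one link of each type, in any of $n!$ orders. For the remaining terms, note that $\int_{(0,\infty)^k}e^{-2\max_it_i}\,dt=k!/2^k$, so the $k$th term is at most $C^2(n\gamma(u)/2)^k$ in absolute value. Since $\gamma(u)\to\gamma(e)=0$ as $u\to e$, we obtain
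\begin{equation}
\label{leading}
\frac{\Cov(X,Y)}{\gamma(u)^n}=\iint\hat X_W(t,a)\,\hat Y_W(t,b)\;\rho_u^{\otimes n}(da,db)\,dt+O(\gamma(u)).
\end{equation}

\subsection{The limit of narrow detectors}

The feature $F$ does not involve the pixels of $W-\delta e$. Using stationarity for $\hat Y_W$, we can write the two kernels as
\begin{align*}
\hat X_W(t,a)&=\int_{S_\ell\cap(W-\delta e)=\emptyset}\E\Big[\one\{T_{W-\delta e}>t\}\,F(\ell\circ I)\\
&\hspace{8em}\times\prod_{w}\Big(f\big(a_w,(\ell\circ I)(w)\big)-f\big(I(w-\delta e),(\ell\circ I)(w)\big)\Big)\Big]\,m(d\ell),\\
\hat Y_W(t,b)&=\E\Big[\one\{T_W>t\}\,g(T_{W-\delta e})\prod_w\Big(f\big(b_w,I(w-\delta e)\big)-f\big(I(w),I(w-\delta e)\big)\Big)\Big].
\end{align*}
Neither depends on $u$. Apart from a set of $|m|$-measure at most $n\omega(\delta)$, a leaf misses $W-\delta e$ exactly when it misses $W$, and in that case $(\ell\circ I)(w)=I(w)$. By Equation \ref{close}, each product then equals $1$ and $T_{W-\delta e}=T_W$, except with probability at most $n[q(\eta)+\omega(\delta)/\eta+\omega(\delta)]$. The products always lie in $[-1,1]$. Therefore, as $\delta\to0$,
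\begin{equation*}
\hat X_W(t,a)\to\Lambda_W\big(F,\one\{\,\cdot>t\}\big),\qquad \hat Y_W(t,b)\to\Gamma(t):=\E\big[g(T_W)\one\{T_W>t\}\big],
\end{equation*}
uniformly in $t$, $a$ and $b$. By Equation \ref{tail} and dominated convergence, the integral in Equation \ref{leading} tends, uniformly in $u$, to
\begin{equation*}
\int\Lambda_W\big(F,\one\{\,\cdot>t\}\big)\,\Gamma(t)\,dt=\Lambda_W(F,Kg).
\end{equation*}
The last equality holds because $\int\one\{t'>t\}\,\Gamma(t)\,dt=Kg(t')$. This proves Lemma \ref{link}. \qed

\section{Generating all functions of depth}

Here we prove Lemma \ref{density}. Let $P$ be the distribution of $T_W$, and let $n=|W|$. The kernel $\prod_w\min(t_w,t_w')$ is symmetric, and its square is at most $\prod_wt_wt'_w$. So $K$ is a compact self-adjoint operator on $L^2(P)$. With $\Gamma$ as above,
\begin{equation*}
\langle g,Kg\rangle=\int\Gamma(t)^2\,dt.
\end{equation*}
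If this vanishes, then $\Gamma=0$ everywhere by right-continuity. The signed measure $g\,dP$ then vanishes on all upper orthants, so $g=0$. Thus $K$ is positive and injective, and has dense range. It therefore suffices to prove that $\V$ is dense.

Suppose it is not. The orthogonal complement $\V^\perp$ is nonzero and invariant under $K$, so it contains an eigenfunction $g\ne0$ with $Kg=\theta g$ and $\theta>0$. We use the bounded version $g=Kg/\theta$. In the kernel, substitute
\begin{equation*}
\min(t_w,t_w')=t_w-(t_w-t_w')_+
\end{equation*}
and expand the product. For fixed $t$, every term except one is a bounded function of $t'$ that omits a coordinate, and so is orthogonal to $g$. This leaves the Volterra equation
\begin{equation}
\label{volterra}
\theta g(t)=(-1)^n\int g(t')\prod_w(t_w-t'_w)_+\,P(dt').
\end{equation}

Let $M(v)=\sup\{|g(t)|:\max_wt_w\le v\}$, with $M(0)=0$, and let $v_0=\sup\{v:M(v)=0\}$. This is finite because $g\ne0$. Take $v>v_0$ and $\max_wt_w\le v$. The integrand in Equation \ref{volterra} vanishes unless $t'<t$ and $\max_wt'_w\ge v_0$. Consequently
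\begin{equation*}
\theta M(v)\le v^{n-1}(v-v_0)\,M(v).
\end{equation*}
This forces $M(v)=0$ for $v$ slightly greater than $v_0$, contrary to the definition of $v_0$. Hence $\V$ is dense, and so is $K\V$. \qed

\begin{table}[htbp]
\centering
\begin{tabular}{|l l|}
\hline
$\ell$, $S_\ell$ & a textured leaf and its shape\\
$Q$, $\nu$ & an ensemble, and its normalized measure on placed leaves\\
$I$, $T$, $p$ & the image, the hidden depth, and the histogram\\
$L$ & the operator that pastes leaves in front of an image\\
\hline
$\gamma$, $D$ & the covariogram, and the set where it is positive\\
$e$, $h$ & the vertical unit vector, and the height of a point\\
$\omega(\delta)$ & modulus of continuity of the leaves\\
$f$, $\eta$ & the edge detector and its tolerance\\
$q(\eta)$ & largest histogram mass in a ball of radius $\eta$\\
\hline
$\mu$, $m$ & the difference $\nu-\nu'$, and its restriction to leaves covering $x$\\
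$\Lambda_W$ & mean of a feature against a background weighted by its depths on $W$\\
$K$ & the operator that transfers functions of depth between rows\\
\hline
$r(\ell)$, $r_y$ & rightmost extent of a leaf on the line, and the threshold of a point\\
$m_s$ & restriction of $m$ to leaves with $r=-\infty$\\
$Z$, $\alpha_k$ & the white noise backdrop and its marginal distributions\\
\hline
\end{tabular}
\caption{Principal symbols.}
\end{table}

\end{document}
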